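# The Codimension of Information Bottleneck Optima in Wide and Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amjad and Geiger showed that the information bottleneck (IB) functional of a deterministic network with continuous features is infinite for almost all weights if the activation function is, e.g., bi-Lipschitz. Their theorem excludes the ReLU and does not say what the exceptional weights can achieve. We address both points for fully connected networks and features that put no mass on hyperplanes. For a ReLU encoder with $m$ layers of arbitrary widths, outside a set of weights of codimension $c+1$, the compression term is either infinite or at most $\log(m+\lfloor 3^{c-1}\rfloor)$. In particular, for almost all weights a finite compression term is at most $\log m$. Sufficiently wide networks attain the bound whenever $m\ge\max\{2,2c+1\}$. For every task whose $K$ classes have disjoint compact supports, and for $3+2\lceil\log_3K\rceil\le m<K$, the global minimizers in a sufficiently wide network form a set of codimension between $1+\lceil\log_3(K-m)\rceil$ and $1+\lceil\log_3(K-m+1)\rceil$. For the leaky ReLU, in contrast, we give an architecture of depth $3+\lceil\log_2K\rceil$ in which this codimension is one.

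## 1 Introduction

The information bottleneck (IB) principle [1], [2] judges a representation $L$ of features $X$ with class label $Y$ by the functional

$$I(X;L)-\beta I(Y;L),\qquad \beta>1. \tag{1}$$

Amjad and Geiger [3] argued that (1) is a poor cost function for deterministic deep neural networks (DNNs). Their Theorem 1 states that $I(X;L)=\infty$ for almost all weights. It assumes that $X$ has a suitable absolutely continuous component, and that the activation function is bi-Lipschitz or continuously differentiable with positive derivative.

This leaves two ways in which (1) might still be useful. First, the ReLU is not covered, and [3] notes that ReLU networks can have a finite IB functional on a non-negligible set of parameters. Later work gave further finite examples [4]. Second, a null set can contain excellent minimizers. We therefore ask how large the set of parameters is on which (1) is finite and $L$ retains a given amount of information.

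We measure such a set by its codimension, i.e., by the number of equations that the parameters have to satisfy exactly. We assume that the DNN is fully connected and that $X$ puts no mass on hyperplanes. Our results are the following.

- At the price of $c$ equations, a ReLU encoder with $m$ layers and finite $I(X;L)$ produces at most $m+\lfloor3^{c-1}\rfloor$ values (Sec. 3.1). Neither the widths nor the input dimension enter. With no equations, it needs one layer per value.
- The bound is attained if $m\ge\max\{2,2c+1\}$ and the layers are wide. Up to one class, it is attained for *every* task whose classes have disjoint compact supports (Sec. 3.2).
- For the leaky ReLU, which [3] does cover, and a suitable architecture, one equation suffices for any number of such classes (Sec. 3.3). The exceptional set in [3, Th. 1] can thus contain a hypersurface of global minimizers.

For example, take any such task with 1000 classes and a sufficiently wide ReLU encoder with 50 layers. The global minimizers of (1) form a set of codimension exactly 8. For the same optimal value to be attained on a set of positive measure, 1000 layers are necessary and 1001 suffice.

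Related work is discussed in Sec. 4, once the statements are available. The proofs are in Secs. 6 to 8.

## 2 Setup and Preliminaries

Let $X$ take values in $\mathbb R^N$ and let $Y$ take $K\ge2$ values, each with positive probability. We call $X$ *diffuse* if $\mathbb P(X\in H)=0$ for every affine hyperplane $H$. This holds if $X$ has a density, and also for many distributions on curved manifolds.

The encoder has widths $n_0=N,n_1,\dots,n_m$ and computes

$$L_0=X,\qquad L_j=\sigma(W_jL_{j-1}+b_j),\qquad L=L_m=f(X).$$

Here $\sigma$ is the ReLU $\max\{z,0\}$ or the leaky ReLU $\max\{z,\alpha z\}$ with $0<\alpha<1$. We write $W=(W_1,\dots,W_m)$ for the weights and $\theta$ for the weights together with the biases. The *codimension* of a subset of a Euclidean space is the ambient dimension minus its Hausdorff dimension. It is $\infty$ for the empty set.

For integers $c\ge0$ and $n$, put

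$$T(c)=\lfloor3^{c-1}\rfloor,\qquad \tau(n)=\min\{c\ge0:T(c)\ge n\}.$$

Thus $T$ takes the values $0,1,3,9,\dots$. Moreover, $\tau(n)=0$ for $n\le0$, and $\tau(n)=1+\lceil\log_3n\rceil$ for $n\ge1$.

A task $P_{X,Y}$ is *separated* if $X$ is diffuse and the supports $\mathcal S_y$ of $P_{X|Y=y}$ are compact and pairwise disjoint. A separated task is

- *exposed* if, for some $y$, the convex hull of $\mathcal S_y$ meets no other support;
- *entangled* if $\mathbb P(X\in\operatorname{conv}\mathcal S_y,\ Y\ne y)>0$ for every $y$.

A separated task is of neither kind only in borderline cases, where a convex hull meets other supports in a set that these classes hit with probability zero.

If $I(X;L)$ is finite, it equals $H(L)$, and (1) equals

$$(1-\beta)H(Y)+H(L|Y)+(\beta-1)H(Y|L).$$

Let $\mathcal O$ be the set of parameters at which (1) attains the lower bound $(1-\beta)H(Y)$. Then $\theta\in\mathcal O$ if and only if $L$ is almost surely an injective function of $Y$. Whenever $\mathcal O$ is nonempty, it is the set of global minimizers of (1).

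## 3 When and Where the IB Functional is Finite

### 3.1 ReLU: One Value per Layer, a Factor of Three per Equation

A ReLU network can be constant on a region for two reasons. An entire layer may be inactive there, or the contributions of the active paths may cancel. The first mechanism can survive perturbations, but it yields only one value per layer. The second imposes equations on the weights. The difficulty is that a few equations can force cancellation in very many regions at once. The following theorem limits this effect.

**Theorem 1.** *Consider a ReLU encoder with $m\ge1$ layers of arbitrary widths, and let $c\ge0$. There is a finite union $\mathcal E_{c+1}$ of smooth submanifolds of codimension $c+1$ in the space of weights with the following property. For all $W\notin\mathcal E_{c+1}$, all biases, and every diffuse $X$, either $I(X;L)=\infty$, or $L$ almost surely lies in a set of at most $m+T(c)$ points and*

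$$I(Y;L)\le I(X;L)\le\log\big(m+T(c)\big). \tag{2}$$

The proof is in Sec. 6. For $c=0$ we obtain that, for almost all weights,

$$I(X;L)\in[0,\log m]\cup\{\infty\}.$$

Hence the conclusion of [3, Th. 1] extends to almost all ReLU encoders with $I(Y;L)>\log m$. No assumption on $P_{Y|X}$ is needed.

### 3.2 Separated Classes: The Bound is Attained

**Theorem 2.** *Consider a separated task with $K$ classes and a ReLU encoder with $m$ layers.*

*(a) For all widths, $\operatorname{codim}\mathcal O\ge\tau(K-m)$. If the task is entangled, then $\operatorname{codim}\mathcal O\ge\tau(K-m+1)$.*

*(b) Let $c=\tau(K-m)$ if the task is exposed, and $c=\tau(K-m+1)$ otherwise. Suppose that $m\ge\max\{2,2c+1\}$ and that $n_1,\dots,n_m$ exceed a constant depending on the task and on $m$. Then $\mathcal O$ contains a nonempty smooth submanifold of codimension $c$.*

*In particular, under the conditions of (b), $\operatorname{codim}\mathcal O=c$ for all exposed and all entangled tasks.*

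The proof is in Sec. 7. To see that Theorem 1 is sharp, let $m\ge\max\{2,2c+1\}$ and take $K=m+T(c)$ equiprobable classes that are uniform on disjoint closed balls. This task is exposed. In a sufficiently wide encoder, both inequalities in (2) therefore hold with equality on a set of codimension $c$. No exceptional set of codimension $c+1$ can contain that set.

The number three has a simple origin. Take two groups of neurons in one layer, each passing a direction of variation to a following layer of width two. One equation makes the two directions parallel. Their sum is then parallel to them as well. The equation thus serves three activation patterns: the first group alone, the second group alone, and both groups together. Theorem 1 shows that no arrangement of neurons does better.

### 3.3 Leaky ReLU: One Equation Suffices

The leaky ReLU has no flat part, so one might expect it to need more equations than the ReLU. For many classes the opposite is true.

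**Theorem 3.** *Consider a separated task with $K$ classes and a leaky ReLU encoder with $m=3+\lceil\log_2K\rceil$ layers of widths $(n_1,1,2,\dots,2,1)$. If $n_1$ is sufficiently large, then both $\mathcal O$ and $\{\theta:I(X;L)<\infty\}$ have codimension exactly one.*

The proof is in Sec. 8. Theorem 3 applies, in particular, to separated tasks with a continuous density. Hence "almost every" in [3, Th. 1] cannot be strengthened to "outside a set of codimension larger than one". This remains so if one considers only encoders that preserve arbitrarily many classes. In the same architecture, the ReLU needs at least $\tau(K-m)=\log_3K+O(1)$ equations.

## 4 Discussion of Related Work

That $I(X;L)$ degenerates in deterministic DNNs was observed in [5], [3], and [6]. Recent works avoid the problem by injecting noise [7] or by studying the activation pattern in place of $L$ [8]. The IB curve for labels that are functions of the features was determined in [9]. These results do not quantify the set of parameters on which (1) is finite.

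On the constructive side, Kawaguchi et al. [4] obtain ReLU networks with finite mutual information from the universal approximation theorem. We treat the first layer in a similar way. Chen and Ewald [10] collapse $K$ clustered or sequentially separable classes to points with $K$ ReLU layers, one class per layer. This is the mechanism behind the case $c=0$ of Theorem 2(b). Theorem 2(a) shows that, for diffuse features, this depth cannot be reduced if the collapse is to hold on a set of parameters of positive measure.

Grigsby, Lindsey, and Masden [11, Lem. 3.13] show that a generic ReLU layer is constant on a cell of positive dimension only if it maps that cell to zero. It is also standard that masked products of generic weight matrices have maximal rank; see, e.g., [12, Def. 19 and Lem. 20]. The case $c=0$ of Theorem 1 is a short consequence of the latter fact. Our main contribution concerns the parameters that such genericity assumptions discard. We are not aware of an earlier width-independent bound at positive codimension, or of a matching construction.

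The proofs borrow three ideas. Identity (5) below underlies the conservation of balancedness under gradient flow [13], [14]. Lemma 2 is a bounded search tree argument, as used for hitting sets [15]. Our constructions reuse later layers on several branches, as do the folding constructions in [16], [17].

## 5 Concluding Remarks

For diffuse features, passing to the ReLU does little to repair the IB functional. At almost all weights, a finite value of (1) limits the class information to the logarithm of the depth, however wide the network is. On the other hand, the optimal encoders for a separated task are not very degenerate. In a sufficiently deep and wide network, about $\log_3K$ equations suffice.

Our results concern the unmodified functional (1) and fully connected encoders. They make no claim about approximate clustering, finite datasets, or noisy versions of (1). In a sparse or convolutional architecture, some of the equations that we count are built in. Finally, for $m\le2c$ the bound (2) remains valid, but we do not claim that it is attained.

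## 6 Proof of Theorem 1

We first reduce the theorem to counting the values of $f$ on regions with zero Jacobian. To every cancellation we then attach a space of gradients. These spaces are covered by a ternary branching procedure, and we count the values within each leaf of that procedure.

### 6.1 Flat Points

For $x\in\mathbb R^N$, let $A_j$ be the diagonal matrix with entry 1 where the pre-activation in layer $j$ is positive, and 0 elsewhere. Set $A_0=I$. We call $(A_0,\dots,A_m)$ the *pattern* of $x$. For $j\le i$, define

$$M_{i,j}=A_iW_iA_{i-1}\cdots W_{j+1}A_j,\qquad M_{i,i}=A_i.$$

Then $M_{i,j}M_{j,h}=M_{i,h}$, and

$$L_i(x)=M_{i,0}\,x+\sum_{j=1}^iM_{i,j}b_j. \tag{3}$$

We call $x$ *flat* if $M_{m,0}=0$. For the leaky ReLU we use the same definitions, with diagonal entries $\alpha$ in place of 0; there we need only $M_{m,0}$, which is still the linear part of $f$.

**Lemma 1.** *For either activation function, if $X$ is diffuse and $I(X;L)<\infty$, then $X$ is almost surely flat.*

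*Proof.* Since $L$ is a function of $X$, we have $I(X;L)\ge H(Q(L))$ for every finite quantizer $Q$. If the distribution of $L$ had a non-atomic part, these entropies would be unbounded. So $L$ is concentrated on a countable set. For each point $\ell$ of this set and each pattern with $M_{m,0}\ne0$, the inputs with this pattern and with $f(x)=\ell$ lie in a hyperplane. The countable union of these sets has probability zero. ∎

Return to the ReLU. Regard the entries of the matrices $M_{i,h}$, for all $h<i$ and all choices of diagonal 0/1 matrices $A_1,\dots,A_m$, as a finite family of polynomials in $W$. Let $V$ be the span of the gradients at $W$ of those polynomials that vanish at $W$, and let $r(W)=\dim V$. Elements of $V$ are tuples $G=(G_1,\dots,G_m)$ of the same shape as $W$.

If $r(W)\ge c\ge1$, then some $c$ polynomials of the family vanish at $W$ and have independent gradients there. For each choice of $c$ polynomials, this condition defines a smooth submanifold of codimension $c$, possibly empty. Let $\mathcal E_c$ be the union of these submanifolds. By Lemma 1, Theorem 1 follows once we show that, for every $\theta$,

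$$|\{f(x):x\text{ flat}\}|\le m+T(r(W)). \tag{4}$$

### 6.2 The Gradients of a Cancellation

Fix $\theta$ and a flat $x$. Let $i=i(x)\ge1$ be the least index with $M_{i,0}=0$. If $A_i=0$, we say that $x$ *dies at layer $i$*. In this case $L_i(x)=0$, so $f(x)$ depends only on $i$. This accounts for the term $m$ in (4).

Otherwise we call $x$ *cancelled*. Let $h$ be the largest index with $M_{i,h}=0$. Then $h<i$, and

$$M_{i,j}\ne0\quad(h<j\le i),\qquad M_{j,h}\ne0\quad(h\le j<i). \tag{$*$}$$

The first statement holds by the maximality of $h$. The second holds because $M_{j,h}M_{h,0}=M_{j,0}\ne0$.

For $u\in\mathbb R^{n_i}$ and $v\in\mathbb R^{n_h}$, put $u_j=M_{i,j}^Tu$ and $v_j=M_{j,h}v$ for $h\le j\le i$. Note that $u_h=0$ and $v_i=0$. The gradient $G(u,v)$ of $u^TM_{i,h}v$ has the blocks

$$G_j=u_jv_{j-1}^T\quad(h<j\le i),\qquad G_j=0\quad\text{otherwise}.$$

Let $V_x$ be the span of all $G(u,v)$. Then $V_x\subseteq V$, and $V_x\neq0$ by $(*)$.

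For $1\le j<m$, define the linear map $B_j(G)=G_jW_j^T-W_{j+1}^TG_{j+1}$. We claim that

$$A_jB_j(G)A_j=0\qquad\text{for all }G\in V_x. \tag{5}$$

Indeed, let $G=G(u,v)$. The matrix $A_jG_jW_j^TA_j$ equals $u_jv_j^T$ for $h<j\le i$ and is zero otherwise. The matrix $A_jW_{j+1}^TG_{j+1}A_j$ equals $u_jv_j^T$ for $h\le j<i$ and is zero otherwise. The two agree because $u_h=0$ and $v_i=0$.

### 6.3 Ternary Branching

Choose a layer $1\le j<m$ and two of its neurons $k,l$, not necessarily distinct. Choose also one weight entering or leaving $k$, and one weight entering or leaving $l$. The corresponding *test* consists of three linear forms in $G$: the coordinates of $G$ at these two weights, and the entry $B_j(G)_{kl}$. A subspace is *settled* if, for every test, at least one of the three forms vanishes identically on it.

Every $V_x$ is settled. If $k$ or $l$ is inactive at $x$, the corresponding coordinate vanishes on $V_x$, since all blocks satisfy $G_j=A_jG_jA_{j-1}$. If both are active, the third form vanishes by (5).

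**Lemma 2.** *Every subspace $U\subseteq V$ contains nonzero settled subspaces $U_1,\dots,U_q$, $q\ge0$, such that $\sum_p3^{\dim U_p}\le3^{\dim U}$ and every nonzero settled subspace of $U$ lies in some $U_p$.*

*Proof.* We use induction on $\dim U$. If $U=0$, take $q=0$. If $U$ is nonzero and settled, take $U$ itself. Otherwise there is a test none of whose forms vanishes on $U$. Their kernels in $U$ have dimension $\dim U-1$, and every settled subspace of $U$ lies in one of these three kernels. Take the union of the three families given by the induction hypothesis. ∎

### 6.4 Counting within a Settled Subspace

**Lemma 3.** *Let $U$ be settled, with $\dim U=e\ge1$, and consider the cancelled points $x$ with $V_x\subseteq U$. Among these points, the pair $(i,A_i)$ with $i=i(x)$ determines $f(x)$, and at most $2^e-1\le3^{e-1}$ pairs occur.*

*Proof.* For $1\le j<m$, call a neuron of layer $j$ *used* if some $G\in U$ is nonzero at a weight entering or leaving it. Let $D_j$ be the diagonal projection onto the used neurons. It depends only on $U$. For all $G\in U$,

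$$D_jG_j=G_j,\qquad G_{j+1}D_j=G_{j+1},\qquad D_jB_j(G)D_j=0. \tag{6}$$

The first two identities hold by definition. For the third, let $k$ and $l$ be used, and choose a test for them whose first two forms do not vanish on $U$. Then its third form vanishes on $U$.

Now let $V_x\subseteq U$. We claim that

$$M_{i,j}=M_{i,j+1}W_{j+1}D_j\qquad(1\le j<i). \tag{7}$$

For $j<h$ both sides are zero. For $j\ge h$, use $(*)$ to fix $v$ with $v_j\ne0$, and let $u$ satisfy $u_{j+1}\ne0$. By $(*)$, such $u$ are dense. Apply (6) to $G=G(u,v)$. The second identity gives $D_jv_j=v_j$. Applying the third identity to the vector $v_j$, and using the first, gives

$$G_jW_j^Tv_j=\|v_j\|^2D_jW_{j+1}^Tu_{j+1}.$$

The left-hand side equals $\|v_j\|^2u_j$. For $j>h$, this is because it equals $u_j(W_jv_{j-1})^Tv_j$ and $v_j=A_jW_jv_{j-1}$ is an orthogonal projection of $W_jv_{j-1}$. For $j=h$, it is because $G_h=0$ and $u_h=0$. Hence $u_j=D_jW_{j+1}^Tu_{j+1}$ for a dense set of $u$, which proves (7).

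Starting from $M_{i,i}=A_i$, (7) determines $M_{i,j}$ for all $1\le j\le i$ from $U$ and the pair $(i,A_i)$. Since $M_{i,0}=0$, (3) shows that $L_i(x)$ is determined, and hence so is $f(x)$.

It remains to count the pairs. Let $\mathcal T$ be the set of neurons $(i,l)$ such that, for some $x$ under consideration, $i=i(x)$ and neuron $l$ of layer $i$ is active at $x$. For each $(i,l)\in\mathcal T$, take such an $x$, let $u$ be the $l$-th unit vector, and choose $v$ with $v_{i-1}\neq0$. Then $G(u,v)\in U$ vanishes in all blocks after block $i$, and block $i$ is nonzero exactly in row $l$.

These elements of $U$ are linearly independent. In a nontrivial combination, take a neuron $(i,l)$ with nonzero coefficient and maximal $i$. Then row $l$ of block $i$ is nonzero. Thus $|\mathcal T|\le e$. Distinct pairs $(i,A_i)$ correspond to distinct nonempty subsets of $\mathcal T$, so there are at most $2^e-1$ of them. ∎

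*Proof of the Theorem.* Apply Lemma 2 to $V$. We give every flat $x$ a *label*. It is either "dies at layer $i$", or it is $(p,i,A_i)$, where $p$ is the least index with $V_x\subseteq U_p$. The label determines $f(x)$.

There are $m$ labels of the first kind. If $r(W)=0$, there are no cancelled points. Otherwise, Lemmas 2 and 3 bound the number of labels of the second kind by

$$\sum_p3^{\dim U_p-1}\le3^{r(W)-1}.$$

This proves (4). ∎

## 7 Proof of Theorem 2

Part (a) follows by inspecting the labels of Sec. 6. For part (b), we build a narrow network that produces $3^{c-1}$ values from $c$ equations. We then add one value per layer, and finally connect the result to the given task.

### 7.1 The Lower Bound

Let $\theta\in\mathcal O$ and $r=r(W)$. By Lemma 1, each of the $K$ values of $L$ is the value of some label. Hence $K\le m+T(r)$, i.e., $r\ge\tau(K-m)$.

Suppose that $K=m+T(r)$. Then the labels correspond bijectively to the classes. In particular, "dies at layer 1" is the only label of some class $y$. Up to null events, we thus have $\{Y=y\}=\{X\in C\}$, where $C=\{x:W_1x+b_1\le0\}$. Since $C$ is closed and convex, it contains $\operatorname{conv}\mathcal S_y$, so the task is not entangled. For entangled tasks we conclude that $K\le m-1+T(r)$, i.e., $r\ge\tau(K-m+1)$.

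Part (a) follows because $r(W)\ge c\ge1$ implies $W\in\mathcal E_c$.

### 7.2 Three Branches per Equation

**Lemma 4.** *For every $c\ge1$ there are a ReLU network with $2c-1$ layers and scalar input and output, and $3^{c-1}$ inputs $\xi\ge1$, with the following properties.*

*(i) At these inputs, no pre-activation is zero, the activations in every layer sum to at least 1, and the outputs are distinct.*

*(ii) The weights lie on a smooth manifold of codimension $c$ on which the Jacobians belonging to the patterns of all these inputs vanish.*

*Proof.* The network consists of $c-1$ stages of two layers each, followed by one output neuron. A stage receives a state $(s,t)\in[1,1.1]\times[-5,5]$. Its first layer computes

$$p_1=\sigma(1-t),\quad p_2=\sigma(1-t+s),\quad q_1=\sigma(1+t),\quad q_2=\sigma(1+t+s).$$

With $\Delta_p=p_2-p_1$ and $\Delta_q=q_2-q_1$, the new state is

$$s'=1+\frac{\Delta_p+2\Delta_q}{40},\qquad t'=10(q_1-p_1)+50(\Delta_p-\Delta_q).$$

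The second layer has the pre-activations $s'$ and $t'+6$. The initial state is $(1,\xi-6)$, and the output neuron returns the last value of $s$. We use three branches:

| $d$ | condition | active neurons | $s'$ | $t'$ |
|---|---|---|---|---|
| 1 | $t<-1-s$ | $p_1,p_2$ | $1+s/40$ | $10(t-1+5s)$ |
| 2 | $t>1+s$ | $q_1,q_2$ | $1+2s/40$ | $10(t+1-5s)$ |
| 3 | $-1<t<1$ | all four | $1+3s/40$ | $20t$ |

In each branch $s'\in[1,1.1]$. Moreover, $s'$ determines $(d,s)$, because the intervals $[d,1.1d]$ are disjoint. Hence distinct words in $\{1,2,3\}^{c-1}$ give distinct outputs.

Every word is realized. Given $s\in[1,1.1]$ and $t'\in[-5,5]$, solving for $t$ in the three rows gives $t\in[-5,-3.5]$, $t\in[3.5,5]$, and $|t|\le1/4$, respectively. Each solution satisfies the condition in its row. The values of $s$ depend only on the word, so we can set the last $t$ to zero and solve backwards. This proves (i).

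For (ii), let $R_k$ and $R_k'$ be the two weight matrices of stage $k$, and let $w$ be the weight vector of the output neuron. We now treat them as variables. Put $\Pi_1=\operatorname{diag}(1,1,0,0)$ and $\Pi_2=I-\Pi_1$, and define

$$a_0=1,\qquad a_k=R_k'\Pi_1R_ka_{k-1},\qquad a_k'=R_k'\Pi_2R_ka_{k-1}.$$

We impose the $c$ equations

$$\det(a_k,a_k')=0\quad(1\le k<c),\qquad w^Ta_{c-1}=0. \tag{8}$$

At the constructed weights, $R_ka_{k-1}=10^{k-1}(-1,-1,1,1)^T$ and $a_k=a_k'=(0,10^k)^T$, so (8) holds. For $c=1$ it holds because $w=0$.

The $k$-th determinant involves only the stages up to $k$. Its derivative with respect to the weight from $q_2$ to $s'$ in stage $k$ is $-10^{2k-1}\ne0$. The gradient of the last equation with respect to $w$ is $a_{c-1}\ne0$. By this triangular structure the $c$ gradients are independent, so (8) locally defines a manifold of codimension $c$.

On this manifold, near the constructed weights, $a_k\ne0$ and $a_k'$ is a multiple of $a_k$. Thus each of the matrices $R_k'\Pi_1R_k$, $R_k'\Pi_2R_k$, and $R_k'R_k$ maps the line $\mathbb Ra_{k-1}$ into the line $\mathbb Ra_k$. The last equation in (8) then makes the Jacobian of every word vanish. ∎

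### 7.3 One Class per Layer

Let $j_0=1$ if the task is exposed, and $j_0=2$ otherwise. By the choice of $c$, we have $K\le(m-j_0+1)+T(c)$. We can therefore assign to the classes, injectively, either a layer $j(y)\in\{j_0,\dots,m\}$ or one of the inputs $\xi_y$ of Lemma 4. We call the former classes *erased* and the latter *coded*. In an exposed task, layer 1 is assigned to a class whose convex hull meets no other support.

We first build layers $2,\dots,m$, treating the pre-activation vector $z$ of layer 2 as their input. They contain two kinds of neurons.

The *coding neurons* are present only if $c\ge1$. Layer 2 has one, which feeds the network of Lemma 4 in layers $3,\dots,2c+1$. Each remaining layer has one coding neuron that copies the output of this network.

For every erased class $y$, each layer $j\ge2$ has a *flag* $F_{y,j}$. For $j\ge3$, its pre-activation is

$$\begin{cases}-1,&j=j(y),\\ 1-2\|L_{j-1}\|_1,&j=j(y)+1,\\ 2F_{y,j-1}-1,&\text{otherwise.}\end{cases}$$

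The second expression is affine in $L_{j-1}$, because activations are nonnegative. If $j(y)\ge3$, every coding neuron in layer $j(y)$ receives the additional input $-\mu_yF_{y,j(y)-1}$, where $\mu_y$ is chosen below.

Next, we assign a target $z_y$ to every class. For a coded class, the coding coordinate of $z_y$ is $\xi_y$. For an erased class with $j(y)\ne2$, the coordinate of its own flag is $1$. All remaining coordinates are $-1$. On input $z_y$, the following holds in every layer $j\ge2$:

1. All flags of other classes have negative pre-activations.
2. If $y$ is coded, the coding neurons behave as in Lemma 4.
3. If $y$ is erased and $j\ne j(y)$, then $F_{y,j}=1$.
4. If $y$ is erased and $j=j(y)$, then all pre-activations are negative.

For $j=2$ this is the definition of $z_y$. Suppose it holds in layer $j-1$. Then $L_{j-1}=0$ if $y$ is erased with $j(y)=j-1$, and $\|L_{j-1}\|_1\ge1$ otherwise. The definition of the flags now gives statements 1 and 3 in layer $j$, as well as statement 4 for the flags. Statement 2 holds because no flag is active for a coded class. Statement 4 for the coding neurons holds if $\mu_y$ is large enough, since $F_{y,j-1}=1$. This choice does not affect the other targets.

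The outputs at the $K$ targets are distinct. Coded classes have no active flag and distinct positive coding outputs. An erased class with $j(y)<m$ is identified by its flag. A class with $j(y)=m$ has output zero.

By continuity, there is a $\delta>0$ such that the following properties hold whenever the input for each class $y$ is within distance $\delta$ of $z_y$:

- (A) For an erased class with $j(y)\ge2$, all pre-activations in layer $j(y)$ are negative.
- (B) For a coded class, all pre-activations in layers $2,\dots,m$ have the same nonzero sign as at $z_y$.
- (C) Different classes have different outputs.

### 7.4 The First Layer

We need $W_1,b_1,W_2,b_2$ such that

$$\|W_2\sigma(W_1x+b_1)+b_2-z_y\|<\delta\qquad\text{for all }y\text{ and all }x\in\mathcal S_y. \tag{9}$$

For a continuous non-polynomial $\sigma$, networks with one hidden layer approximate every continuous function uniformly on compact sets [18]. The function that equals $z_y$ on $\mathcal S_y$ is continuous on the union of the supports, so (9) can be met.

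In an exposed task, the first layer must in addition be inactive on one class. For this we use Helgason's support theorem [19, Ch. I, Cor. 2.8]: if a continuous, compactly supported function on $\mathbb R^N$, $N\ge2$, integrates to zero over every hyperplane that misses a compact convex set, then it vanishes outside that set.

**Lemma 5.** *Let $C$ be nonempty, compact, and convex, and let $\mathcal S$ be compact and disjoint from $C$. Put $h_C(w)=\max_{x\in C}w^Tx$. The ReLU functions $\sigma(w^Tx-a)$ with $\|w\|=1$ and $a>h_C(w)$ span a dense subspace of the continuous functions on $\mathcal S$.*

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ on $\mathcal S$ that annihilates these functions is zero. The second distributional derivative of $a\mapsto\int\sigma(w^Tx-a)\,d\nu(x)$ is the image of $\nu$ under $x\mapsto w^Tx$. This image therefore vanishes on $(h_C(w),\infty)$. For $N=1$ we obtain $\nu=0$ directly.

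For $N\ge2$, convolve $\nu$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. The result integrates to zero over all hyperplanes $\{w^Tx=a\}$ with $a>h_C(w)+\varepsilon$. These are all the hyperplanes that miss the closed $\varepsilon$-neighborhood of $C$. By the support theorem, the convolution is supported in that neighborhood. Letting $\varepsilon\to0$ shows that $\nu$ is supported in $C$. Since $C\cap\mathcal S=\emptyset$, we get $\nu=0$. ∎

If $j(y)=1$, take $C=\operatorname{conv}\mathcal S_y$, let $\mathcal S$ be the union of the other supports, and set $b_2=z_y$. Apply Lemma 5 to each coordinate of the function that equals $z_{y'}-z_y$ on $\mathcal S_{y'}$. This gives (9) with $W_1x+b_1<0$ on $\mathcal S_y$, so (A) also holds for $j(y)=1$.

*Proof of part (b).* Pad all layers to the required widths with neurons that have zero weights and bias $-1$, and call the resulting parameters $\theta^*$. Properties (A) to (C), and the inactivity of the padding, are strict inequalities on compact sets. They therefore persist in a neighborhood of $\theta^*$.

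In this neighborhood, $f$ is constant on every erased class by (A). If $c\ge1$, restrict the weights of the coding network to the manifold (8) and leave all other parameters free. By (B) and Lemma 4(ii), $f$ is then constant on every coded class as well. By (C), the $K$ constants are distinct. Hence $\mathcal O$ contains a manifold of codimension $c$. ∎

## 8 Proof of Theorem 3

For every leaky ReLU pattern, the entries of $M_{m,0}$ are nonzero polynomials in $W$, since they are positive when all weights are positive. By Lemma 1, $\{\theta:I(X;L)<\infty\}$ lies in a finite union of zero sets of such polynomials, so its codimension is at least one. This set contains $\mathcal O$. It remains to find a hypersurface in $\mathcal O$.

Let $k=\lceil\log_2K\rceil$. Choose $s^*\in(1,1/\alpha)$ and put $\varepsilon=1-1/s^*$. Since $\alpha s^*<1$, there are $\rho,\eta>0$ with

$$\alpha s^*(\rho+1)<\eta<\rho. \tag{10}$$

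Let $B=\rho s^*+\eta/\alpha+1$. Each of the $k$ layers of width two receives a state $(s,t)\in[1,s^*]\times[-B,B]$ and computes $p=\sigma(t)$ and $q=\sigma(t+s)$. The new state is

$$s'=1+\varepsilon(q-p),\qquad t'=\gamma\big(p-\rho(q-p)+\eta\big),$$

where $\gamma>0$ is chosen below. This affine map is absorbed into the parameters of the next layer. The initial state is $(1,L_2-B-1)$, and the last neuron returns the last value of $s$.

We use the branches $t>0$ and $t<-s$. On them, both neurons have the common slope $\lambda=1$ and $\lambda=\alpha$, respectively, and

$$s'=1+\varepsilon\lambda s,\qquad t=\rho s-\frac\eta\lambda+\frac{t'}{\gamma\lambda}.$$

We have $s'\in[1,s^*]$, and $s'$ determines $(\lambda,s)$ because $\alpha s^*<1$. By (10), $\rho s-\eta>0$ and $\rho s-\eta/\alpha<-s$ for all $s\in[1,s^*]$. Hence, for large $\gamma$, every such $s$, every $t'\in[-B,B]$, and each $\lambda$ give a solution $t\in[-B,B]$ in the corresponding branch.

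Solving backwards as in Lemma 4, we obtain $2^k\ge K$ values $\xi\ge1$ of $L_2$ that realize all words $(\lambda_1,\dots,\lambda_k)$ and have distinct outputs. Assign $K$ of them to the classes. By [18], we can choose the first two layers such that, on each $\mathcal S_y$, the value of $L_2$ is arbitrarily close to the one assigned to $y$. Then each class has a fixed pattern in layers $2,\dots,m$, with no pre-activation there equal to zero, and different classes have different outputs. By compactness, this persists in a neighborhood of the constructed parameters.

In this neighborhood, the output on each class is an affine function of $L_2$ with slope

$$\lambda_1\cdots\lambda_k\;\pi(W),\qquad \pi(W)=W_mW_{m-1}\cdots W_3\in\mathbb R.$$

At the constructed weights the output depends only on the word, so $\pi(W)=0$ there. The gradient of $\pi$ with respect to $W_m$ at these weights is $(W_{m-1}\cdots W_3)^T=\gamma^{k-1}(1,1)\ne0$. Thus $\{\pi=0\}$ is locally a smooth hypersurface. On it, $f$ takes $K$ distinct constant values on the $K$ classes, so it is contained in $\mathcal O$. ∎
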